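\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reg}{\mathfrak{R}}
\newcommand{\air}{\mathtt{AIR}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Bern}{\mathrm{Bern}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\logit}{logit}

\title{The Limits of Algorithmic Beliefs in Multi-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the best regret that the Algorithmic Information Ratio (AIR) of Xu and Zeevi can deliver for Bernoulli bandits with a fixed number $K$ of arms. Suppose that an algorithm's $O(\sqrt T)$ guarantee comes from a uniform per-round AIR bound. Then its regret is $\Omega(\sqrt T)$ in every stochastic environment with a unique best arm, and at least $(1-o(1))\sqrt{(K-1)T\log K/2}$ against an adaptive adversary. We next show that the two Adaptive Posterior Sampling (APS) algorithms proposed for this problem do not meet their stated guarantees. Simplified APS, at its prescribed learning rate, has regret $T/2-o(T)$ on a fixed reward sequence, and its best tuning gives $\Theta(T/\log T)$. Exact APS is undefined on two-armed bandits, and its natural completions have linear regret. Finally, we prove a sharp threshold. With learning rate $\eta$, mixing Simplified APS with the uniform distribution at rate $K\eta^2/24$ attains our lower bound, including its constant. With any constant smaller than $1/24$, the regret remains linear.
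\end{abstract}

\tableofcontents

\section{Introduction}
\subsection{Background}
Thompson Sampling is simple and has strong Bayesian guarantees, but these guarantees presuppose a correct prior. Xu and Zeevi \cite{XZ} proposed a general way to remove this assumption. In each round the agent constructs an ``algorithmic belief'' by maximizing an objective called the Algorithmic Information Ratio (AIR). She then applies Bayes' rule to this belief and keeps only the posterior of the optimal decision. Playing from that posterior gives Adaptive Posterior Sampling (APS).

The main application in \cite{XZ} is a closed-form version of APS for $K$-armed Bernoulli bandits, called Simplified APS. Their Theorem 4.1 states that its adversarial regret is at most $2\sqrt{2(K+2)T\log K}$.\footnote{All statement numbers, and all our comments on \cite{XZ}, refer to the arXiv version. Logarithms are natural.} In experiments the algorithm also competes with Thompson Sampling in stochastic environments, and the authors leave a theoretical account of this ``best-of-all-worlds'' behavior open.

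Two improvements are natural to hope for. One is to remove the factor $\sqrt{\log K}$, which the minimax regret does not have \cite{AB}. The other is to prove logarithmic regret in stochastic environments, which other adversarial algorithms achieve \cite{ZS}. This paper addresses the following question.

{\it What is the smallest regret that an algorithm designed through AIR can have in multi-armed bandits, and does APS attain it?}

\subsection{Contributions}
\paragraph{A lower bound for the design principle.} The guarantees for APS and its minimax counterpart in \cite{XZ} are derived by bounding one per-round quantity uniformly. We call an algorithm \emph{certified} if it satisfies such a bound. The algorithm may use arbitrary beliefs, sampling rules and memory. We prove that neither improvement above is possible for a certified algorithm, and we identify the optimal constant (Theorem \ref{thm generic}). The lower bound is on the algorithm's actual regret, so a sharper analysis cannot circumvent it.

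\paragraph{Linear regret of APS.} We disprove Theorem 4.1 of \cite{XZ}. The worst-case regret of Simplified APS is $(1/2+o(1))T$ at the prescribed learning rate, and $\Theta(T/\log T)$ at the best one (Theorem \ref{thm simplified}). Maximizing AIR exactly does not help. We compute the maximizers for two arms, and find that they assign probability zero to a success of the leading arm. Bayes' rule is then undefined, and natural ways to define it lead to linear regret (Theorem \ref{thm exact}).

\paragraph{A matching algorithm and a sharp threshold.} One extra line makes Simplified APS asymptotically optimal among certified algorithms: mix with the uniform distribution at rate $K\eta^2/24$. The regret is then at most $\sqrt{KT\log K/2}$ for all $K$ and $T$, less than a quarter of the bound stated in \cite{XZ}. With any constant below $1/24$, an adaptive adversary forces linear regret (Theorem \ref{thm threshold}).

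\subsection{Related literature}
AIR builds on the information ratio of Russo and Van Roy \cite{RV} and on Exploration by Optimization \cite{LG}. The latter optimizes over estimators directly, so the difficulty with null observations does not arise for it. The constant in $\sqrt{KT\log K/2}$ is that of the Bayesian bound in \cite{RV}, and these optimization methods transfer it to the adversarial setting. Our contribution there is the closed form, the threshold and the matching lower bound.

Existing lower bounds in this area, through the decision-estimation coefficient \cite{FRSS} or the recent Bellman--Fano method \cite{Xu}, apply to all algorithms. They therefore cannot separate AIR algorithms from minimax-optimal ones. The exact AIR regret identities in \cite{Xu} are stated under positivity and integrability assumptions, and are consistent with our results. We know of no earlier regret lower bound for APS.

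The closest work in technique concerns the incentive-compatible algorithm WSU-UX. Mortazavi, Lin and Mehta \cite{MLM} prove an $\Omega(T^{2/3})$ lower bound for it, using a two-phase sequence and an error term inversely proportional to the comparator's probability. Zimmert and Marinov \cite{ZM} cancel this term by biasing the losses. Our first counterexample is also a two-phase sequence, and our repair cancels a term of the same kind, using the fixed-share step of Herbster and Warmuth \cite{HW}. We compute the AIR maximizers by concavification, a method familiar from Bayesian persuasion \cite{KG}.

\section{Preliminaries and definition of certified algorithms}
\subsection{Problem formulation}
There are $K\geq2$ arms. In round $t$ the agent computes a distribution $p_t$ on $[K]$ from the history, and the environment picks $f_t\in[0,1]^K$. The agent draws $\pi_t\sim p_t$ and sees $r_t\sim\Bern(f_t(\pi_t))$. As in \cite{XZ}, the regret is
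\[
\reg_T=\max_{i\in[K]}\E\sum_{t=1}^T\big(f_t(i)-\ip{p_t,f_t}\big).
\]
An environment is \emph{adaptive} if $f_t$ may depend on the history, \emph{oblivious} if the sequence is fixed in advance, and \emph{stochastic} if it is constant. Worst cases are over adaptive environments. In asymptotic statements $K$ is fixed and $T\to\infty$.

\subsection{AIR and certified algorithms}
A belief $\nu$ is a joint law of a mean vector $f$ and an arm $\pi^*$. Write $\nu_{\pi^*|\pi,r}$ for the posterior of $\pi^*$ after arm $\pi$ pays $r$. For a reference distribution $q$ and a learning rate $\eta>0$,
\[
\air_{q,\eta}(p,\nu)=\E\Big[f(\pi^*)-f(\pi)-\frac1\eta\KL(\nu_{\pi^*|\pi,r},q)\Big],
\]
where $(f,\pi^*)\sim\nu$ and $\pi\sim p$ are independent, and $r\sim\Bern(f(\pi))$.

\begin{definition}[Certified algorithm]\label{def certified}
An algorithm is $(\eta,\rho)$-certified if there are strictly positive distributions $q_t$, each a function of the history before round $t$, such that $q_1$ is uniform and, after every history,
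\[
b_t(f,i):=f(i)-\ip{p_t,f}-\frac1\eta\,\E_f\log\frac{q_{t+1}(i)}{q_t(i)}\leq\rho
\qquad\text{for all }f\in[0,1]^K,\ i\in[K].
\]
Here $\E_f$ averages over $\pi_t\sim p_t$ and $r_t\sim\Bern(f(\pi_t))$.
\end{definition}

When $q_{t+1}$ is the posterior of a belief $\nu_t$, Lemma 5.3 of \cite{XZ} identifies $\sup_{f,i}b_t(f,i)$ as AIR plus its first-order optimization error. This is the summand in their generic bound (Theorem 3.4). Their Theorems 3.2, 3.3 and 4.1 are all argued by bounding it by a constant. Telescoping shows that a certified algorithm satisfies
\begin{equation}\label{eq certified}
\reg_n\leq\frac{\log K}{\eta}+\rho n\qquad(n\leq T).
\end{equation}
The definition does not require $q_{t+1}$ to be a posterior. For example, loss-based EXP3 is $(\eta,\eta K/2)$-certified with $q_t=p_t$.

\subsection{APS and Simplified APS}
Both algorithms start from the uniform distribution. APS (Algorithm 2 of \cite{XZ}) chooses $\nu_t$ to maximize $\air_{p_t,\eta}(p_t,\cdot)$ and sets $p_{t+1}=(\nu_t)_{\pi^*|\pi_t,r_t}$. Simplified APS (their Algorithm 4) sets $p_{t+1}=p_t^+$, where $p^+$ is defined as follows. If the pulled arm has probability $x$ and pays $r$, its new probability is $U_r(x)$, with
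\[
U_1(x)=\frac{1-e^{-\eta}}{1-e^{-\eta/x}},\qquad U_0(x)=\frac{e^{\eta}-1}{e^{\eta/x}-1}.
\]
Every other probability is multiplied by $(1-U_r(x))/(1-x)$.

We will express this update through the function
\[
\phi(y)=\log\frac{\sinh(y/2)}{y/2}=\sum_{n\geq1}\log\Big(1+\frac{y^2}{4\pi^2n^2}\Big).
\]
The series and the formula $\phi'(y)=\frac12\coth\frac y2-\frac1y$ give, for $y>0$,
\begin{equation}\label{eq phi}
0<\phi'(y)<\min\Big\{\frac12,\frac y{12}\Big\},\qquad
\frac{y^2}{24}-\frac{y^4}{2880}\leq\phi(y)\leq\frac{y^2}{24}.
\end{equation}
With $y=\eta/x$, writing each difference of exponentials as a hyperbolic sine yields
\begin{equation}\label{eq update}
\begin{aligned}
\log\frac{U_r(x)}{x}&=(r-\tfrac12)(y-\eta)-\big[\phi(y)-\phi(\eta)\big],\\
\log\frac{1-U_r(x)}{1-x}&=-(r-\tfrac12)\eta-\big[\phi(y)-\phi(y-\eta)\big].
\end{aligned}
\end{equation}
In particular $U_0(x)<x<U_1(x)$. The log-probability of the pulled arm changes by at most $y$, and that of any other arm by an amount in $[-\eta,\eta/2]$. If $\eta\leq1$, no probability changes by more than $\eta$.

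\section{A generic lower bound}
Our first result says that a certified algorithm pays the term $\log K/\eta$ of \eqref{eq certified} in full, even in easy environments. In the worst case it also pays $\eta(K-1)/8$ per round.

\begin{theorem}[Lower bound for every certified algorithm]\label{thm generic}
For each $T$, consider an $(\eta,\rho)$-certified algorithm, where $\eta$ and $\rho$ depend on $T$ and $\log K/\eta+\rho T=O(\sqrt T)$. Then $\eta=\Theta(T^{-1/2})$, and the following hold.

(a) In every fixed stochastic environment with a unique best arm,
\[
\reg_T\geq(1-o(1))\frac{\log K}{\eta}=\Omega(\sqrt T).
\]

(b) The worst-case regret is at least
\[
(1-o(1))\Big(\frac{\log K}{\eta}+\frac{\eta(K-1)T}{8}\Big)\geq(1-o(1))\sqrt{\frac{(K-1)T\log K}{2}}.
\]
\end{theorem}

Part (a) rules out a best-of-all-worlds guarantee for these algorithms. Part (b) shows that for large $K$ they lose a factor of order $\sqrt{\log K}$ against the $O(\sqrt{KT})$ minimax regret. The theorem concerns AIR with the KL divergence and a fixed learning rate. It does not cover the extension to other Bregman divergences in Appendix A of \cite{XZ}.

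\section{Linear regret of Adaptive Posterior Sampling}
\subsection{Simplified APS}
For Simplified APS, the quantity in Definition \ref{def certified} can be computed exactly.

\begin{lemma}[Exact per-round identity]\label{lemma identity}
For every strictly positive $p$, every $f$ and every $i$,
\[
f(i)-\ip{p,f}-\frac1\eta\E_f\log\frac{p^+(i)}{p(i)}=S(p)+B(p(i)),
\]
where, with $y_j=\eta/p(j)$ and $y=\eta/x$,
\[
S(p)=\sum_{j}\frac{\phi(y_j)-\phi(y_j-\eta)}{y_j},\qquad B(x)=\frac{\phi(y-\eta)-\phi(\eta)}{y}.
\]
Moreover $0\leq S(p)\leq\eta(2K-1)/24$, $B(x)\leq\min\{1/2,y/24\}$, and
\begin{equation}\label{eq B}
-\frac{y^3}{2880}\leq B(x)-\frac y{24}+\frac\eta{12}\leq\frac{\eta^3}{2880}.
\end{equation}
\end{lemma}

The term $S$ is small, but $B(x)\to1/2$ as $x\to0$. An unlikely arm is thus treated as if its mean were lower by $1/2$. An adversary can collect all of this bias as regret.

\begin{theorem}[Regret of Simplified APS]\label{thm simplified}
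(a) For all $K,T\geq2$ and $\eta>0$, there is an oblivious environment with deterministic rewards in which Simplified APS has
\[
\reg_T\geq\frac T2-\frac{6\log T}{\eta}-3.
\]
Conversely, $\reg_T\leq T/2+\log K/\eta+\eta KT/12$ in every environment.

(b) The worst-case regret of Simplified APS, minimized over $\eta>0$, is $\Theta(T/\log T)$.
\end{theorem}

At the rate $\eta=\sqrt{\log K/(2KT+4T)}$ prescribed in \cite{XZ}, the worst-case regret is therefore $(1/2+o(1))T$. For $K=2$ and $T=10^6$ it exceeds $218{,}000$, whereas their Theorem 4.1 states a bound of about $4{,}710$.

The error lies in their Lemma B.1, which asserts that a certain derivative of AIR is at most $\eta$ in absolute value. Its proof bounds \emph{$\eta$ times} that derivative by $\eta$. The experiments in \cite{XZ} use short horizons and forced exploration, and our theorem does not contradict them.

\subsection{APS with exact maximizers}
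One might attribute this failure to the approximation made in Simplified APS. Exact maximization, however, fails for a different reason. Write $\logit x=\log\frac{x}{1-x}$.

\begin{lemma}[Maximizers of AIR for two arms]\label{lemma maximizer}
Let $\eta>0$ and $p=(x,1-x)$ with $0<x\leq1/2$. Let $\nu$ be any maximizer of $\air_{p,\eta}(p,\cdot)$, and let $\alpha=\nu(\pi^*=1)$.

If $x<1/2$, then $f(2)=0$ almost surely under $\nu$. After arm $1$ pays $r$, its posterior probability is $U_r(x)$. Furthermore $x<\alpha<U_1(x)$ and
\begin{equation}\label{eq alpha}
\logit\alpha=\logit x+\frac{\eta}{1-x}\Big(\frac12+B(x)\Big).
\end{equation}

If $x=1/2$, then $\alpha\in[U_0(x),U_1(x)]$. After any reward $r$ that has positive probability under $\nu$, the pulled arm has posterior probability $U_r(x)$.
\end{lemma}

So whenever the leading arm pays $1$, APS must condition on a null event. The proof of Lemma 5.2 of \cite{XZ}, on which their Theorems 3.1--3.3 rest, treats the objective as strongly convex in the update rule. But the objective does not depend on the update after a null observation, and so the belief does not determine that update. The next result shows that the obvious remedies fail.

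\begin{theorem}[Regret of APS]\label{thm exact}
Let $K=2$.

(a) Suppose that Bayes' rule is applied to $(1-\delta_t)\nu_t+\delta_t\nu_0$, where $\nu_0$ is uniform on $[0,1]^2\times[2]$ and the $\delta_t\in(0,1)$ are arbitrary. Then for every $\eta>0$, the regret in the stochastic environment $f=(0,1)$ is at least $T/6$.

(b) Suppose instead that, after a null observation, $p_{t+1}$ is any convex combination of $p_t$, the law of $\pi^*$ under $\nu_t$, and the uniform distribution. Then for every $\eta\leq1/8$, the worst-case regret is at least $T/100$.
\end{theorem}

The beliefs in (a) have full support, and their AIR values can be arbitrarily close to the maximum. The general theory can nevertheless be repaired, by smoothing \emph{before} maximizing.

\begin{proposition}[Constrained maximizers]\label{prop repair}
Let $q_t=p_t$, $\delta\in(0,1)$ and $\nu_0=\mathrm{Unif}([0,1]^K)\otimes p_t$. Let $\nu_t$ maximize $\air_{p_t,\eta}(p_t,\cdot)$ over beliefs of the form $(1-\delta)\nu+\delta\nu_0$, and let $q_{t+1}$ be its posterior. Then $b_t(f,i)\leq\air_{p_t,\eta}(p_t,\nu_t)/(1-\delta)$ for all $f$ and $i$.
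\end{proposition}

\section{Attaining the lower bound in closed form}
Algorithm \ref{alg mixed} adds a mixing step to Simplified APS. The mixed distribution is used both for sampling and for the update.

\begin{algorithm}[htbp]
\caption{Simplified APS with mixing}\label{alg mixed}
Parameters: $\eta>0$ and $\gamma\in[0,1/2]$. Let $q_1$ be uniform.
\begin{algorithmic}[1]
\FOR{$t=1,\dots,T$}
\STATE Set $p_t(i)=(1-\gamma)q_t(i)+\gamma/K$ for all $i$.
\STATE Draw $\pi_t\sim p_t$, observe $r_t$, and set $q_{t+1}=p_t^+$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Sharp threshold for the mixing rate]\label{thm threshold}
Run Algorithm \ref{alg mixed} with $\gamma=cK\eta^2$.

(a) If $c=1/24$ and $K\eta\leq4$, the algorithm is $(\eta,\rho)$-certified with
\[
\rho=\frac{\eta(K-1)}8+\frac{K^2\eta^3}{500}\leq\frac{\eta K}{8}.
\]

(b) If $0\leq c<1/24$, there are $\kappa,\eta_0>0$, depending only on $c$ and $K$, such that for all $\eta\leq\eta_0$ and all $T$ the worst-case regret is at least $\kappa T-\eta^{-1}\log^2(1/\eta)$.
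\end{theorem}

For every $\eta=\Theta(T^{-1/2})$, part (a) and \eqref{eq certified} match the first expression in Theorem \ref{thm generic}(b). The best worst-case regret among the algorithms of Theorem \ref{thm generic} is therefore
\[
(1+o(1))\sqrt{(K-1)T\log K/2}.
\]
The choice $\eta=\sqrt{8\log K/(KT)}$ gives $\reg_T\leq\sqrt{KT\log K/2}$ for all $T\geq(K\log K)/2$, and for smaller $T$ this bound holds for any algorithm. At the same learning rates, part (b) gives linear regret.

\section{Key intuition}
This section is informal, and the proofs do not rely on it.

\paragraph{Certified algorithms are nearly equalizers.} The average of $b_t(f,i)$ over $i\sim q_t$ is at least $-\rho$, while every term is at most $\rho$. Hence $b_t(f,i)$ is close to zero for every arm of non-negligible probability, whatever $f$ is. The algorithm can then raise $\log q_t(i)$ by one unit only by incurring regret $1/\eta$ against arm $i$. It must also react to the reward of each minor arm with a log-step of a prescribed size. By convexity of the exponential, these steps move mass $\eta^2/8$ per round to each minor arm, and the leader wins this mass back only through further regret.

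\paragraph{The constant $1/24$ is Feller's boundary condition.} Let all means equal $1/2$, and consider an arm with probability $x$, where $\eta\ll x\ll1$. Under Algorithm \ref{alg mixed}, the increment of $x$ has mean about $(1/12+c)\eta^2$ and variance about $\eta^2x/4$. This is a time-scaled squared Bessel process of dimension $4/3+16c$. Such a process avoids zero exactly when its dimension is at least $2$ \cite{Feller}, that is, when $c\geq1/24$.

\section{Conclusion and future directions}
For Bernoulli bandits, a uniform AIR bound can deliver worst-case regret $\sqrt{(K-1)T\log K/2}$ asymptotically and no less, and it prevents adaptation to stochastic environments. APS and Simplified APS as stated do not reach this level, while a precisely calibrated mixing step does.

Two questions remain. First, Theorems \ref{thm generic}(b) and \ref{thm threshold}(b) use adaptive adversaries, and the constants for oblivious ones may be smaller. Second, it would be interesting to extend Theorem \ref{thm generic} to structured problems and to the model-index version of AIR.

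\appendix
\section{Proofs for the generic lower bound}
\subsection{One round of a certified algorithm}
Fix a history, drop the index $t$, and write $q'=q_{t+1}$. Put
\[
g_i=f(i)-\ip{p,f},\qquad L_i=\log\frac{q'(i)}{q(i)},\qquad\psi(z)=e^z-1-z\geq0.
\]
Then $\sum_iq(i)\psi(L_i)=\KL(q,q')$, and
\begin{equation}\label{eq drift}
\E_f[q'(i)-q(i)]=\eta q(i)\big(g_i-b(f,i)\big)+q(i)\E_f\psi(L_i).
\end{equation}
When $p(j)>0$, let $D_j$ be the value of $L_j$ when arm $j$ pays $1$, minus its value when arm $j$ pays $0$.

\begin{lemma}[Consequences of certification]\label{lemma round}
For an $(\eta,\rho)$-certified algorithm, $\rho\geq0$, and for all $f$, $i$ and $j$:
\begin{enumerate}
\item[(i)] $|\ip{q-p,f}|\leq\rho(\max f-\min f)$, and in particular $|q(i)-p(i)|\leq\rho$;
\item[(ii)] $\E_f\KL(q,q')\leq2\eta\rho$ and $q(i)b(f,i)\geq-2\rho$;
\item[(iii)] $p(j)D_j\geq\eta\big(1-p(j)-3\rho/q(j)\big)$;
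\item[(iv)] $\E_f\psi(L_j)\geq2p(j)\min\{f(j),1-f(j)\}\log\cosh(D_j/2)$.
\end{enumerate}
\end{lemma}

\paragraph{Proof of Lemma \ref{lemma round}:} Averaging over $i\sim q$ gives
\begin{equation}\label{eq average}
\sum_iq(i)b(f,i)=\ip{q-p,f}+\frac1\eta\E_f\KL(q,q')\leq\rho.
\end{equation}
Hence $\ip{q-p,f}\leq\rho$ on $[0,1]^K$, and $f=0$ shows $\rho\geq0$. Applying this also to $1-f$, and then shifting and rescaling $f$, gives (i). The first claim of (ii) follows from (i) and \eqref{eq average}. The sum in \eqref{eq average} is at least $-\rho$, and the terms other than the $i$th total at most $\rho$. This gives the second claim.

With $e_j$ the $j$th unit vector, (iii) follows from
\[
1-p(j)-p(j)D_j/\eta=b(e_j,j)-b(0,j)\leq\rho+2\rho/q(j).
\]
For (iv), keep only the outcomes in which arm $j$ is pulled, and use
$\min_s\{\psi(s+D/2)+\psi(s-D/2)\}=2\log\cosh(D/2)$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm generic}}
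\paragraph{The learning rate.} By assumption $1/\eta=O(\sqrt T)$ and $\rho=O(T^{-1/2})$. Consider round $1$ with $f\equiv1/2$. For large $T$, parts (i) and (iii) of Lemma \ref{lemma round} give $p(j)\geq1/(2K)$ and $D_j\geq\eta/4$. Parts (ii) and (iv) then give
\[
2\eta\rho\geq\frac{1}{2K^2}\log\cosh(\eta/8).
\]
Thus $\min\{\eta,1\}=O(\rho)$. It follows that both $\eta$ and $\rho$ are $\Theta(T^{-1/2})$. Fix a constant $A$ with $\rho\leq A\eta$.

\paragraph{A potential.} Let $h(x)=\log x$ for $x\geq1/K$, and extend $h$ to $[0,1/K]$ by its tangent line. It is concave and bounded, with $h'(x)=1/\max\{x,1/K\}$. Let
\[
d=\E_f\big[h(q'(1))-h(q(1))\big]\leq h'(q(1))\,\E_f[q'(1)-q(1)].
\]
By \eqref{eq drift} and Lemma \ref{lemma round}(ii), the last expectation is at most $\eta q(1)g_1+4\eta\rho$. Therefore
\begin{equation}\label{eq crude}
d\leq\eta g_1+4K\eta\rho\qquad\text{whenever }q(1)\geq1/K\text{ or }g_1\geq0.
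\end{equation}

\paragraph{Part (a).} Let arm $1$ be best, with smallest gap $\Delta>0$. In every round $g_1\geq\Delta(1-p(1))\geq0$. Let $N=\lceil T^{3/4}\rceil$. By \eqref{eq certified}, $\reg_N=O(\sqrt T)$, so some $n\leq N$ has $\E[1-p_n(1)]=O(T^{-1/4})$. Since $|q_n(1)-p_n(1)|\leq\rho$ and $h$ is Lipschitz, $\E h(q_n(1))=-o(1)$. Summing \eqref{eq crude} over $t<n$ gives
\[
\eta\reg_T\geq\E h(q_n(1))+\log K-4K\eta\rho N=\log K-o(1).
\]

\paragraph{Part (b).} Fix $u\in(0,1/(8K))$ so small that $\beta:=(1-u)^2/8-Au>0$. Let
\[
w=(1-(K-1)u,u,\dots,u),\qquad f_t(i)=\tfrac12\big(1+w(i)-p_t(i)\big)\in[0,1].
\]
In each round $\sum_iw(i)g_i=\|w-p\|^2/2$, where the norm is Euclidean. So \eqref{eq certified} gives $\sum_t\E\|w-p_t\|^2=O(\sqrt T)$. Call round $t$ \emph{good} if $\|w-p_t\|\leq T^{-1/8}$. The expected number of other rounds is $O(T^{3/4})$.

Inequality \eqref{eq crude} applies in every round. Indeed, if $q(1)<1/K$, then for large $T$ we have $\|e_1-p\|\geq1/4\geq\|e_1-w\|$, and hence
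\[
2g_1=\|e_1-p\|^2-\ip{e_1-p,e_1-w}\geq0.
\]

In a good round we can improve on \eqref{eq crude}. Uniformly over such rounds, $f(i)=1/2+o(1)$ for all $i$, and $p(j),q(j)=u+o(1)$ for $j\neq1$. Lemma \ref{lemma round}(iii) gives $D_j\geq\eta(1-u-o(1))/u$. Then (iv) gives
\[
q(j)\E_f\psi(L_j)\geq\eta^2\big((1-u)^2/8-o(1)\big)\qquad(j\neq1).
\]
By (i), $\sum_jq(j)g_j=\ip{q-p,f}=o(\eta)$. Now sum \eqref{eq drift} over $j\neq1$ and use $b(f,j)\leq A\eta$:
\[
\E_f[q'(1)-q(1)]=-\sum_{j\neq1}\E_f[q'(j)-q(j)]\leq\eta q(1)g_1-\eta^2(K-1)(\beta-o(1)).
\]
Since $h'(q(1))=1/q(1)\geq1$ in a good round, we obtain
\begin{equation}\label{eq good}
d\leq\eta g_1-\eta^2(K-1)(\beta-o(1)).
\end{equation}

Choose a deterministic $n\in[T-T^{7/8},T]$ such that round $n$ is good with probability $1-o(1)$. Then $\E h(q_n(1))=\log w(1)+o(1)$. Modify the environment so that $f_t\equiv1/2$ for $t\geq n$, which leaves $q_n$ unchanged. Sum \eqref{eq good} over the good rounds before $n$, and \eqref{eq crude} over the others. As $\eta^2T=\Theta(1)$, this yields
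\[
\eta\reg_T\geq\log K+\log w(1)+\eta^2(K-1)\beta T-o(1).
\]
Letting $u\to0$ after $T\to\infty$ proves the first bound. The second is the AM--GM inequality. \hfill$\square$

\section{Proofs for APS}
\subsection{Proof of Lemma \ref{lemma identity}}
By \eqref{eq update}, when arm $j$ pays $r$,
\[
\log\frac{p^+(i)}{p(i)}=-(r-\tfrac12)\eta-\big[\phi(y_j)-\phi(y_j-\eta)\big]+\mathbf 1\{i=j\}\,y_i\big(r-\tfrac12-B(p(i))\big).
\]
Taking expectations and using $p(j)y_j=\eta$ gives the identity. By \eqref{eq phi}, the $j$th term of $S$ lies between $0$ and $(2\eta y_j-\eta^2)/(24y_j)=\eta(2-p(j))/24$. The bounds on $B$ follow from \eqref{eq phi} and $0\leq y-\eta\leq y$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm simplified}}
\paragraph{Part (a).} The upper bound follows by summing Lemma \ref{lemma identity}. For the lower bound, let $n=\lceil4\log T/\eta\rceil$. If $n>T$, the claimed bound is negative and the all-zero environment satisfies it. Otherwise use two phases.

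In the first $n$ rounds, arm $1$ pays $0$ and all other arms pay $1$. By \eqref{eq update}, pulling another arm multiplies $p(1)$ by at most $e^{-\eta/2}$. So does pulling arm $1$, because $p(1)\leq1/2$ implies $y-\eta\geq\eta$. Hence $p_{n+1}(1)\leq1/(2T^2)$ surely.

In the remaining rounds arm $1$ pays $1$, and all other arms pay $1,0,1,0,\dots$. Until arm $1$ is pulled, \eqref{eq update} shows that $p(1)$ is multiplied alternately by at most $e^{-\eta/2}$ and at most $e^{\eta/2}$. It therefore stays at most $1/(2T^2)$. With probability at least $1-1/(2T)$, arm $1$ is never pulled in this phase. No round of the phase has negative regret against arm $1$, so
\[
\reg_T\geq-n+\Big\lfloor\frac{T-n}2\Big\rfloor\Big(1-\frac1{2T}\Big)\geq\frac T2-\frac{3n}2-\frac34\geq\frac T2-\frac{6\log T}\eta-3.
\]

\paragraph{Part (b).} Let $T$ be large. If $\eta\geq24\log T/T$, part (a) gives $\reg_T\geq T/4-3$. Otherwise take $f_t=e_1$. Since $p(1)$ grows by at most $\eta$ per round, $\reg_T\geq\frac14\min\{T,1/(4\eta)\}=\Omega(T/\log T)$.

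For the upper bound take $\eta=\log T/(8T)$, and fix an environment and an arm $i$. Let $\tau$ be the first round with $p_t(i)<\sqrt\eta$. Before $\tau$, the increments of $\log p_t(i)$ have conditional mean at least $-2\eta$, by Lemma \ref{lemma identity}. Their conditional second moment is at most $\eta^2/p_t(i)+\eta^2\leq2\eta^{3/2}$.

By Doob's inequality, the stopped martingale part stays in $[-1,1]$ except with probability $2T\eta^{3/2}$. When it does, every $t\leq\min\{\tau,T\}$ satisfies
\[
\log p_t(i)\geq-\log K-\tfrac14\log T-1>\log\sqrt\eta,
\]
so $\tau>T$. Thus $\E B(p_t(i))\leq\sqrt\eta/24+T\eta^{3/2}$ for $t\leq T$. Summing Lemma \ref{lemma identity} gives $\reg_T\leq8T\log K/\log T+O(\sqrt T\log^{3/2}T)$. \hfill$\square$

\subsection{Proof of Lemma \ref{lemma maximizer}}
\paragraph{Reduction to one variable.} Under a belief $\nu$, let $r_j\sim\Bern(f(j))$ and $Z_j=\nu(\pi^*=j\mid r_j)$. Since $\E f(\pi^*)=\sum_j\E[r_jZ_j]$,
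\[
\air_{p,\eta}(p,\nu)=\sum_{j=1}^2\E\,G_{p(j)}(r_j,Z_j),\qquad G_s(r,z)=r(z-s)-\frac s\eta\KL(\Bern(z),\Bern(s)).
\]
Here $Z_j$ is a function of $r_j$, with $\E Z_1=\alpha$ and $\E Z_2=1-\alpha$. Conversely, any two such laws of $(r_j,Z_j)$ arise from a belief. They determine joint laws of $(r_j,\pi^*)$ with the same marginal for $\pi^*$, and we may take $f(j)=\E[r_j\mid\pi^*]$.

Put $y=\eta/s$. The function $G_s(r,\cdot)$ is strictly concave. Its tangent at $z$ has slope $r-(\logit z-\logit s)/y$ and intercept $-rs-y^{-1}\log\frac{1-z}{1-s}$. By \eqref{eq update},
\begin{equation}\label{eq logit}
\logit U_r(s)-\logit s=y\big(r-\tfrac12-B(s)\big),\qquad\log\frac{1-U_1(s)}{1-U_0(s)}=-\eta.
\end{equation}
So the tangents of $G_s(0,\cdot)$ at $U_0(s)$ and of $G_s(1,\cdot)$ at $U_1(s)$ coincide, with slope $\frac12+B(s)$.

Let $F_s$ equal $G_s(0,\cdot)$ on $[0,U_0(s)]$, this tangent on $[U_0(s),U_1(s)]$, and $G_s(1,\cdot)$ on $[U_1(s),1]$. It is the concave envelope of $\max_rG_s(r,\cdot)$. The largest AIR value for a given $\alpha$ is therefore the concave function
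\[
H(\alpha)=F_x(\alpha)+F_{1-x}(1-\alpha).
\]
For interior $\alpha$, this value is attained only if each $(r_j,Z_j)$ is supported where $G_{p(j)}$ touches the tangent of $F_{p(j)}$ at $\E Z_j$.

\paragraph{The case $x<1/2$.} Since $0<\phi'<1/2$, we have
\[
B(1-x)<0<B(x)<\tfrac12-x.
\]
Let $\alpha^*$ be given by \eqref{eq alpha}. The inequality $B(x)<\frac12-x$ is equivalent to $(\frac12+B(x))/(1-x)<(\frac12-B(x))/x$. By \eqref{eq logit}, this gives $x<\alpha^*<U_1(x)$. Likewise $B(x)>B(1-x)$ gives $1-\alpha^*<U_0(1-x)$. Consequently
\[
F_x'(\alpha^*)=\tfrac12+B(x)=F_{1-x}'(1-\alpha^*).
\]
Thus $H'(\alpha^*)=0$. As $F_{1-x}$ is strictly concave near $1-\alpha^*$, this is the unique maximizer of $H$.

For arm $2$ the only point of contact is $(0,1-\alpha^*)$, so $r_2=0$ almost surely. For arm $1$ the points of contact are $(r,U_r(x))$, and both have positive probability.

\paragraph{The case $x=1/2$.} Here $B(x)=0$ and $U_0(x)=1-U_1(x)$. The function $H$ is constant on $[U_0(x),U_1(x)]$ and smaller elsewhere. For both arms the points of contact are $(r,U_r(x))$. \hfill$\square$

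\subsection{Proof of Theorem \ref{thm exact}}
Write $x_t=p_t(1)$, and measure regret against arm $2$.

\paragraph{Part (a).} If $x_t<1/2$, then with probability above $1/2$ arm $2$ is pulled and pays $1$. By Lemma \ref{lemma maximizer} this observation is null under $\nu_t$. The posterior is therefore that of $\nu_0$, and $x_{t+1}=1/2$.

Let $a_t=\mathbb P(x_t\geq1/2)$. Then $a_1=1$ and $a_{t+1}\geq(1-a_t)/2$. Summing gives $\sum_{t\leq T}a_t\geq T/3$, and so $\reg_T=\sum_t\E x_t\geq T/6$.

\paragraph{Part (b).} Call round $t$ \emph{low} if $x_t<1/4$, and \emph{high} otherwise. Let $f_t=(1,1)$ in low rounds and $f_t=(0,1)$ in high rounds. A low round has zero regret, and a high round has regret at least $1/4$.

By Lemma \ref{lemma maximizer} and symmetry, the marginal of $\nu_t$ and every defined posterior are within $\eta$ of $p_t$. So after a high round $x_{t+1}\geq1/4-\eta$. In a low round, pulling arm $2$ gives a null observation, and $x_{t+1}\geq x_t$ because $\alpha>x_t$. Pulling arm $1$ gives $x_{t+1}=U_1(x_t)>x_t$. Hence $x_t\geq1/4-\eta\geq1/8$ always.

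In a low round we thus have $y=\eta/x_t\leq1$, and \eqref{eq update} gives
\[
U_1(x_t)\geq x_t\exp(3y/8-y^2/24)\geq x_t+\eta/3.
\]
Each maximal run of low rounds therefore contains at most three pulls of arm $1$, and it is preceded by a high round. Arm $1$ is pulled with probability at least $1/8$ in every round. So the numbers of low and high rounds satisfy $\E N_{\rm low}/8\leq3\E N_{\rm high}$. This gives $\E N_{\rm high}\geq T/25$ and $\reg_T\geq T/100$. \hfill$\square$

\subsection{Proof of Proposition \ref{prop repair}}
AIR depends on a belief only through the finitely many probabilities $\nu(\pi^*=i,r_j=r)$. On the feasible set these range over a compact set of strictly positive vectors. So a maximizer $\nu_t=(1-\delta)\bar\nu+\delta\nu_0$ exists, and AIR is differentiable there.

The derivative in a direction $\nu-\bar\nu$ is $\E_\nu b_t-\E_{\bar\nu}b_t$. Indeed, the terms from differentiating the posteriors vanish because each posterior sums to one. Optimality therefore gives $b_t(f,i)\leq\E_{\bar\nu}b_t$ for all $f$ and $i$.

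Under $\nu_0$, the arm $\pi^*\sim p_t$ is independent of $f$, so $\E_{\nu_0}b_t=\eta^{-1}\E\,\KL(q_t,q_{t+1})\geq0$. Hence $\air_{p_t,\eta}(p_t,\nu_t)=\E_{\nu_t}b_t\geq(1-\delta)\E_{\bar\nu}b_t$. \hfill$\square$

\section{Proof of Theorem \ref{thm threshold}}
Throughout, $\epsilon=\gamma/K=c\eta^2$.

\subsection{Part (a)}
Here $\gamma\leq1/3$. Since $q_t(i)=(p_t(i)-\epsilon)/(1-\gamma)$,
\[
\log\frac{p_t(i)}{q_t(i)}=\log(1-\gamma)-\log\Big(1-\frac{\epsilon}{p_t(i)}\Big)\geq-\gamma-\gamma^2+\frac{\eta^2}{24p_t(i)}.
\]
After division by $\eta$, the last term cancels the term $y/24$ in \eqref{eq B}. Lemma \ref{lemma identity} therefore gives
\begin{align*}
b_t(f,i)&=S(p_t)+B(p_t(i))-\frac1\eta\log\frac{p_t(i)}{q_t(i)}\\
&\leq\frac{\eta(2K-1)}{24}-\frac\eta{12}+\frac{\eta^3}{2880}+\frac{K\eta}{24}+\frac{K^2\eta^3}{576}
\leq\frac{\eta(K-1)}8+\frac{K^2\eta^3}{500}.
\end{align*}
Finally, $K\eta\leq4$ implies $K^2\eta^3/500\leq\eta/8$. \hfill$\square$

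\subsection{Part (b)}
\paragraph{The adversary.} Set
\[
k=\tfrac12\big(\tfrac1{24}-c\big),\qquad\theta=\frac k{12},\qquad\kappa=\frac{k^2e^{-18/k}}8,
\]
and let $\eta$ be sufficiently small in terms of $c$ and $K$. In a given round write
\[
x=p_t(1),\quad y=\eta/x,\quad X=\log(k/y),\quad V(X)=\tfrac\theta2\max\{X,0\}^2,\quad v=V'(X).
\]
The adversary plays $(1,0,\dots,0)$ if $v\leq1$, and $(0,1,\dots,1)$ if $v>1$. The regret $g$ against arm $1$ is $1-x$ in the first case and $-(1-x)$ in the second.

Let $\tilde x=q_{t+1}(1)$ and $x'=p_{t+1}(1)$. If $v>1$, then $\tilde x<x$, and so $x'\leq\max\{x,1/K\}$. If $v\leq1$, then $x'\leq x+2\eta\leq\eta e^{1/\theta}/k+2\eta\leq1/2$. Hence $x\leq1/2$ in every round, and $g(1-v)\geq|1-v|/2$.

Let $L=\log(x'/x)$. We claim that, conditionally on the history,
\begin{equation}\label{eq claim}
g-\frac1\eta\E\big[V(X+L)-V(X)\big]\geq\kappa.
\end{equation}
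Since $V\geq0$, and $V\leq\log^2(1/\eta)$ in round $1$, summing \eqref{eq claim} proves the theorem.

\paragraph{Proof of the claim.} If $x<\eta$, then $x'\leq3\eta<\eta/k$. Both values of $V$ vanish and $g\geq1/2$, so \eqref{eq claim} holds.

Now let $x\geq\eta$, so that $\eta\leq y\leq1$. We have $\tilde x\geq xe^{-y}$, and therefore
\[
-\eta\leq\log(1-\gamma)\leq\log(x'/\tilde x)\leq\epsilon/\tilde x\leq c\eta y(1+2y)\leq\eta.
\]
Combining this with Lemma \ref{lemma identity}, $S\geq0$ and the lower bound in \eqref{eq B} gives
\[
\E L\leq\eta\big(g-2ky+y^2+\eta\big).
\]
Also $\E\log^2(\tilde x/x)\leq xy^2+\eta^2\leq2\eta y$, so $\E L^2\leq6\eta y$.

The derivative $V'$ is nonnegative and $\theta$-Lipschitz, so $V(X+L)-V(X)\leq vL+\theta L^2/2$. Moreover $v>0$ implies $y<k$. The left side of \eqref{eq claim} is thus at least
\[
\tfrac12|1-v|+v(ky-\eta)-\tfrac14ky.
\]
If $v\leq1/2$, this is at least $1/4-\eta/2-k/4\geq1/8$. If $v\geq3/2$, it is at least $v(1/6-\eta)\geq1/8$. In the remaining case $X\leq18/k$, so $y\geq ke^{-18/k}$, and the expression is at least $ky/4-3\eta/2\geq\kappa$. This proves \eqref{eq claim}. \hfill$\square$

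\end{document}
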